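# The Price of Data-Independent Sketches for Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset can be compressed by averaging a feature map fixed in advance, or by a procedure that looks at the data, such as a coreset or a Nyström approximation. How much the second option can save is an instance of the adaption problem for nonsymmetric convex sets, where the known general bounds are polynomial. In this paper we settle the question for sketches that preserve the maximum mean discrepancy (MMD) between all distributions. For every bounded kernel, if some $b$-bit summary has error $\varepsilon$, then a fixed feature map of dimension $O(b\log^2 b)$ preserves every MMD up to a factor close to one and an additive $O(\varepsilon)$. If $n$ adaptively chosen moments give error $\varepsilon$, dimension $O(n\log^3 n)$ suffices. Both orders are optimal, already for translation-invariant kernels on an interval. The same arguments disprove the "geometric lemma" conjectured by Milman and Szarek and give its sharp form.

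## 1 INTRODUCTION

Many learning methods access a distribution only through its kernel mean embedding, and compare distributions through the associated distance, the MMD (Gretton et al. 2012). On large datasets the embedding has to be compressed. One option is to average a fixed finite-dimensional feature map, for instance random features (Rahimi et al. 2007). Such sketches can be merged and updated, and a single guarantee can cover all datasets, which is the basis of compressive learning (Gribonval et al. 2021). Another option is to let the compression depend on the data, as in kernel thinning (Dwivedi et al. 2021) or Nyström sketches (Chatalic et al. 2022). Data-dependent approximations can be much smaller than random Fourier features (Yang et al. 2012). This leaves open whether they can be much smaller than the *best* fixed sketch.

Earlier work treats this as the adaption problem for linear measurements. On a symmetric convex set, choosing measurements adaptively reduces the worst-case error by at most a factor two. The set of probability distributions is not symmetric, and for nonsymmetric sets Novak (1995) showed that $n$ adaptive measurements can gain almost $\sqrt n$ in the supremum norm. The general upper bounds on the gain are polynomial in $n$ (Krieg et al. 2025, 2026); see also Krieg and Ullrich (2026, Remark 10.3). In Hilbert space, fixed measurements match the entropy numbers when these decay like $n^{-\alpha}$ with $\alpha>1/2$ (Pajor et al. 1986; Winckelman 2026, Corollary 4.3). At a single accuracy, without a decay assumption, this fails for general convex sets (Example 3).

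In this work we show that for mean embeddings the price of ignoring the data is polylogarithmic, for every kernel and every accuracy. We find its exact order for sketches that preserve distances, and bound it within one logarithm for sketches with an arbitrary decoder. The geometric core is a conjecture of Milman and Szarek (2000) on polytopes with few vertices and a small covering number, which they proved up to logarithmic factors. We give a short proof of a sharp estimate and show that the conjecture itself is false.

Section 2 defines the ways of compressing a distribution, and Section 3 constructs the feature map. Upper bounds are given in Section 4 and lower bounds in Section 5. The proofs are in the supplementary material.

## 2 FROM DATA-DEPENDENT SUMMARIES TO FIXED SKETCHES

We fix notation in Section 2.1 and describe the objects to be compared in Section 2.2.

### 2.1 Mean embeddings

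Let $\mathcal X$ be a measurable space, $\mathcal H$ a separable real Hilbert space, and $\Phi:\mathcal X\to\mathcal H$ a bounded measurable map with kernel $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$. For a function $f$ and a finite measure $P$ we write $f(P)=\int f\,dP$. For probability distributions $P,Q$,

$$\operatorname{MMD}(P,Q)=\|\Phi(P)-\Phi(Q)\|.$$

If all losses of a learning task lie in the unit ball of the reproducing kernel Hilbert space, a hypothesis that is optimal for $Q$ has excess risk at most $2\operatorname{MMD}(P,Q)$ under $P$.

We denote by $\mathbb B$ the closed unit ball and by $w(T)=\mathbf E\sup_{x\in T}\langle g,x\rangle$ the Gaussian width, where $g$ is standard Gaussian. The letters $c,C$ denote positive absolute constants.

### 2.2 Compressing a distribution

**Data-dependent methods** A *$b$-bit summary with error $\varepsilon$* is an arbitrary map from distributions to $\{0,1\}^b$, with a decoder that returns a point within $\varepsilon$ of $\Phi(P)$ for every $P$.

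An *adaptive sketch of length $n$ with error $\varepsilon$* observes exact moments $f_1(P),\dots,f_n(P)$ and returns a point within $\varepsilon$ of $\Phi(P)$ for every $P$. Each bounded measurable $f_i$ is chosen as an arbitrary deterministic function of the previous answers.

**Example 1** (Coresets and Nyström sketches)**.** Stored in finite precision, these are summaries. Randomization changes little. Suppose a randomized $b$-bit summary has error $\varepsilon$ with probability at least $1/2$ for each $P$. In a family with pairwise MMD above $2\varepsilon$, each seed succeeds on at most $2^b$ members, so the family has at most $2^{b+1}$ members. A maximal such family gives a deterministic $(b+1)$-bit summary with error $2\varepsilon$.

**Example 2** (Adaptive histograms)**.** Measuring the masses of some cells and recursively refining the heavy ones is an adaptive sketch. Its answers are real numbers, so no bound on the number of bits is built in.

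**Fixed sketches** A bounded measurable map $\phi:\mathcal X\to\mathbb R^m$ is a *$(D,\varepsilon)$-embedding* if, for all $P,Q$,

$$\operatorname{MMD}(P,Q)\le D\big(\|\phi(P)-\phi(Q)\|+\varepsilon\big),\qquad \|\phi(P)-\phi(Q)\|\le D\big(\operatorname{MMD}(P,Q)+\varepsilon\big).\tag{1}$$

This is a restricted isometry property with additive slack, over all distributions. We call $\phi$ *$\varepsilon$-decodable* if $\phi(P)=\phi(Q)$ implies $\operatorname{MMD}(P,Q)\le\varepsilon$. A $(D,\varepsilon)$-embedding is $D\varepsilon$-decodable.

**Example 3** (Features linear in $\Phi$ do not suffice)**.** Let $\mathcal X=B_1^d+\varepsilon B_2^d$, where $B_p^d$ is the unit ball of $\ell_p^d$, and let $\Phi(x)=x$. Averages of $\lceil\varepsilon^{-2}\rceil$ signed basis vectors give a summary with $O(\varepsilon^{-2}\log d)$ bits and error $2\varepsilon$. Now let $\phi$ be linear with $m\le\varepsilon^2d$, and let $\Pi$ project onto its row space. Some basis vector satisfies $\|\Pi e_i\|\le\varepsilon$. The Dirac masses at $\pm(e_i-\Pi e_i)$ then have the same sketch and are at distance at least $2-2\varepsilon$. This is the obstruction of Cohen et al. (2009) to $\ell_2$ instance optimality.

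## 3 ROUNDED RESIDUAL FEATURES

Example 3 forces a nonlinear step before averaging. It turns out that rounding each point to a net is enough.

### 3.1 The feature map

Given landmarks $x_0,\dots,x_s$, let $V$ be the span of their images under $\Phi$ and $\Pi_V$ the orthogonal projection onto $V$. With $\mathbf K$ their kernel matrix, the Nyström features (Williams et al. 2001) are

$$\phi_0(x)=(\mathbf K^\dagger)^{1/2}\,[\kappa(x_i,x)]_{0\le i\le s}.$$

They satisfy $\langle\phi_0(x),\phi_0(y)\rangle=\langle\Pi_V\Phi(x),\Pi_V\Phi(y)\rangle$ (Chatalic et al. 2022, Lemma 3.1). We write $\Psi=\Phi-\Pi_V\Phi$ for the residual.

---

**Algorithm 3.1:** Rounded residual features

**Input:** Kernel $\kappa$, accuracy $\varepsilon$, integers $s,m$ (no data)

1. Choose at most $s+1$ landmarks as in Lemma 3.1.
2. Take a maximal set $A\subset\Psi(\mathcal X)$ with pairwise distances above $4\varepsilon$. Let $q(x)$ be a point of $A$ nearest to $\Psi(x)$, with ties broken in a fixed order.
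3. Draw a standard Gaussian matrix $G:\operatorname{span}A\to\mathbb R^m$.
4. Return $\phi(x)=\big(\phi_0(x),\,m^{-1/2}Gq(x)\big)$.

---

The set $A$ is finite under the hypotheses below.

### 3.2 Choice of the landmarks

The landmarks make the residual small relative to $\varepsilon$. This keeps factors $\log(1/\varepsilon)$ out of our bounds.

**Lemma 3.1:** *Suppose there is an $s$-bit summary, or an adaptive sketch of length $s$, with error $\varepsilon$. Then one can choose at most $s+1$ landmarks such that $\|\Psi(x)\|\le4(s+2)\varepsilon$ for all $x$.*

The landmarks form a facet of a simplex of nearly maximal volume. This is a classical way of comparing widths; see Pukhov (1979) and Krieg et al. (2025).

## 4 THEORETICAL ANALYSIS

Section 4.1 states the upper bound, and Section 4.2 presents the two lemmas behind it.

### 4.1 Main result

**Theorem 4.1 (Main result):** *Let $\varepsilon>0$, $\eta\in(0,1/2]$ and $\gamma\in(0,1)$. Assume one of the following, with $b,n\ge1$.*

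- *(a) There is a $b$-bit summary with error $\varepsilon$. Set $s=b$ and $\Lambda=b\log^2(b+1)$.*
- *(b) There is an adaptive sketch of length $n$ with error $\varepsilon$. Set $s=n$ and $\Lambda=n\log^3(n+1)$.*

*If $m\ge C\eta^{-2}(\Lambda+\log(2/\gamma))$, then with probability at least $1-\gamma$ the map of Algorithm 3.1, of dimension at most $m+s+1$, satisfies simultaneously for all $P,Q$*

$$\Big|\,\|\phi(P)-\phi(Q)\|-\operatorname{MMD}(P,Q)\Big|\le\eta\operatorname{MMD}(P,Q)+12\varepsilon.\tag{2}$$

*In particular it is a $(24,\varepsilon)$-embedding.*

No smoothness, dimension or eigenvalue decay is assumed. The construction uses only the size and the error of the competing method.

### 4.2 Idea of the proof

We first show that an adaptive sketch carries only $O(\log n)$ useful bits per moment, although its answers are exact and its choices may be discontinuous.

**Lemma 4.1:** *Suppose $\|\Psi(x)\|\le R$ for all $x$, with $R>0$, and that $n$ adaptive moments determine $\Psi(P)$ within $\varepsilon$ for every $P$. Then any family of points $\Psi(P_i)$ with pairwise distances above $4\varepsilon$ has at most $\lceil2nR/\varepsilon\rceil^n$ members.*

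In both cases of the theorem, the rounded residual embeddings therefore form a polytope with few vertices and a small covering number. The next lemma controls such a polytope *below* the scale of the cover.

**Lemma 4.2:** *Let $A\subset\mathcal N$ be finite subsets of a Euclidean space, $K=\operatorname{conv}A$, and $0<\delta\le R$. Suppose $A\subset R\mathbb B$ and $K\subset\mathcal N+\delta\mathbb B$. With $L=\lceil2\log_2(R/\delta)\rceil$,*

$$w(K\cap\delta\mathbb B)\le(2L+3)\,\delta\sqrt{2\log(3|\mathcal N|^3)}.$$

The proof samples vertices as in Maurey's empirical method (Pisier 1981), and rounds the means of $1,2,4,\dots$ samples to $\mathcal N$. It then telescopes these roundings with the antithetic coupling of multilevel Monte Carlo (Blanchet et al. 2015). Each increment is short and is determined by three points of $\mathcal N$.

## 5 OPTIMALITY OF THE BOUNDS

For an integer $J\ge2$ set

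$$\beta=16^J,\qquad \ell_j=2^{2J+j},\qquad h_j=2^{-\ell_j}\quad(0\le j\le J),\qquad\varepsilon_J=6/\sqrt\beta,$$

so that $\ell_0=\beta^{1/2}$ and $\ell_J=\beta^{3/4}$. On $\mathcal X=[0,1)$ consider the sum of triangular kernels

$$\kappa_J(x,y)=\sum_{j=1}^J\frac1{\ell_j}\Big(1-\frac{|x-y|}{h_j}\Big)_+.$$

This is a stationary version of the critical tree operators of Lifshits (2012), and our summary uses his adaptive partition.

**Theorem 5.1:** *Fix $D\ge1$. For all $J\ge J_0(D)$, the kernel $\kappa_J$ has the following properties.*

1. *There are an $8\beta$-bit summary and an adaptive sketch of length at most $6\beta/J$, both with error $\varepsilon_J$.*
2. *Every $(D,\varepsilon_J)$-embedding has dimension at least $c\beta J^2/D^4$.*
3. *Every $D\varepsilon_J$-decodable map has dimension at least $c\beta J/D^2$.*

Let $m_D^{\rm bit}(b)$ be the least $m$ such that, for every kernel and every $\varepsilon$ admitting a $b$-bit summary, there is a $(D,\varepsilon)$-embedding of dimension $m$. Define $m_D^{\rm ada}(n)$ likewise for adaptive sketches. Combining Theorem 4.1 with Theorem 5.1, for the largest $J$ allowed by $b$ or $n$, gives the exact orders.

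**Corollary 5.1:** *For every fixed $D\ge24$, as $b,n\to\infty$,*

$$m_D^{\rm bit}(b)=\Theta(b\log^2b),\qquad m_D^{\rm ada}(n)=\Theta(n\log^3n).$$

If only $D\varepsilon$-decodability is required, the two theorems place the answer between the orders $b\log b$ and $b\log^2b$, respectively $n\log^2n$ and $n\log^3n$.

Finally, let $k(d)$ be the least $k$ for which some symmetric polytope in $\mathbb R^d$ has at most $2^k$ vertices, is covered by $2^k$ unit balls, and contains $\frac12\mathbb B$. The conjecture of Milman and Szarek (2000) asserts that $k(d)\ge cd$.

**Corollary 5.2:** *$k(d)=\Theta(d/\log^2d)$. In particular, the conjecture is false.*

## 6 CONCLUSION AND PERSPECTIVES

For every bounded kernel, a fixed mean sketch matches any data-dependent summary at a polylogarithmic cost in size, and we have found the exact worst-case cost of preserving all MMDs. For arbitrary decoders one logarithmic factor remains undetermined. The comparison is in the worst case over distributions on $\mathcal X$, so a data-dependent method can still be much smaller on a particular dataset. We also make no claim about running time. Efficient versions of the rounding step for specific kernels would be useful.

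## References

Blanchet, J., Glynn, P. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Chatalic, A., Carratino, L., De Vito, E., Rosasco, L. (2022). Mean Nyström embeddings for adaptive compressive learning. *AISTATS*.

Cohen, A., Dahmen, W., DeVore, R. (2009). Compressed sensing and best k-term approximation. *J. Amer. Math. Soc.* 22.

Do Ba, K., Indyk, P., Price, E., Woodruff, D. (2010). Lower bounds for sparse recovery. *SODA*.

Dwivedi, R., Mackey, L. (2021). Kernel thinning. *COLT*.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., Smola, A. (2012). A kernel two-sample test. *JMLR* 13.

Gribonval, R., Blanchard, G., Keriven, N., Traonmilin, Y. (2021). Compressive statistical learning with random feature moments. *Math. Stat. Learn.* 3.

Krieg, D., Novak, E., Ullrich, M. (2025). On the power of adaption and randomization. *Forum Math. Sigma* 13.

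Krieg, D., Novak, E., Ullrich, M. (2026). On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733.

Krieg, D., Ullrich, M. (2026). Approximation of functions: optimal sampling and complexity. *Acta Numerica* 35.

Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.

Lifshits, M. (2012). Bounds for entropy numbers for some critical operators. *Trans. Amer. Math. Soc.* 364.

Milman, V., Szarek, S. (2000). A geometric lemma and duality of entropy numbers. *Geometric Aspects of Functional Analysis*.

Novak, E. (1995). Optimal recovery and n-widths for convex classes of functions. *J. Approx. Theory* 80.

Pajor, A., Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97.

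Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.

Pukhov, S. (1979). Inequalities between the Kolmogorov and the Bernstein diameters in a Hilbert space. *Math. Notes* 25.

Rahimi, A., Recht, B. (2007). Random features for large-scale kernel machines. *NIPS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Williams, C., Seeger, M. (2001). Using the Nyström method to speed up kernel machines. *NIPS*.

Winckelman, T. (2026). The Gelfand width of the ReLU atomic norm ball in $L^2$. arXiv:2612.02485.

Yang, T., Li, Y.-F., Mahdavi, M., Jin, R., Zhou, Z.-H. (2012). Nyström method vs random Fourier features: a theoretical and empirical comparison. *NIPS*.

# Supplementary Material

## A GAUSSIAN TOOLS

Let $G$ be a standard Gaussian matrix with $m$ rows, and let $T\subset\rho\mathbb B$ be nonempty. We use the following facts, all found in Vershynin (2018).

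i) (Liaw et al. 2017.) For $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{x\in T}\big|\|Gx\|-\sqrt m\|x\|\big|\le C(w(T)+u\rho).$$

ii) (Dvoretzky–Milman.) With probability at least $0.99$,
$$(w(T)-C\rho\sqrt m)\mathbb B\subset\operatorname{conv}(GT)\subset(w(T)+C\rho\sqrt m)\mathbb B,$$
where a ball of negative radius is empty.

iii) (Concentration.) The variable $\sup_{x\in T}\|Gx\|$ exceeds its median by $u\rho$ with probability at most $e^{-u^2/2}$.

iv) (Sudakov–Fernique.) If centered Gaussian processes on a finite set satisfy $\mathbf E(Y_s-Y_t)^2\le\mathbf E(X_s-X_t)^2$ for all $s,t$, then $\mathbf E\max Y\le\mathbf E\max X$.

v) The expected maximum of $N$ centered Gaussians of variance at most one is at most $\sqrt{2\log N}$. For independent standard Gaussians it is at least $c\sqrt{\log N}$.

## B PROOFS OF THE UPPER BOUNDS

### B.1 Proofs of the lemmas

**Proof of Lemma 3.1:** We first show that every $(s+1)$-dimensional simplex with vertices in $\Phi(\mathcal X)$ has inradius $r\le2\varepsilon$.

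For a summary, the inscribed ball is covered by $2^s$ balls of radius $\varepsilon$. Comparing volumes gives $(r/\varepsilon)^{s+1}\le2^s$.

For an adaptive sketch, identify the simplex with the distributions on $s+2$ points of $\mathcal X$, and run the sketch at the center of the ball. Its $s$ moments are affine functions on the simplex, so they are all constant along some diameter. Both endpoints of that diameter produce the same queries and answers. Hence $r\le\varepsilon$.

If the affine hull of $\Phi(\mathcal X)$ has dimension at most $s$, suitable landmarks give $\Psi=0$. Otherwise choose such a simplex whose volume is at least half the supremum. Its heights $H_i$ satisfy $\sum_ir/H_i=1$, because the terms are the barycentric coordinates of the incenter. So one height is at most $2(s+2)\varepsilon$. Take the vertices of the corresponding facet as landmarks. By near-maximality, every $\Phi(x)$ is within twice that height of the affine hull of the facet, and this hull is contained in $V$. ∎

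**Proof of Lemma 4.1:** Put $M=\lceil2nR/\varepsilon\rceil$ and suppose the family has more than $M^n$ members. We may assume it is finite. We maintain a set of modified candidates that have all given the same answers so far, and hence face the same next query $f$.

Let $U,U'$ be current candidates minimizing and maximizing $f(\cdot)$, with values $a\le a'$. Divide $[a,a']$ into $M$ equal intervals and keep the candidates in the most populated one. For a kept candidate $P$, consider the mixtures

$$(1-1/M)P+(1/M)\big(tU+(1-t)U'\big),\qquad t\in[0,1].$$

Their answers to $f$ fill a closed interval of length $(a'-a)/M$. As $P$ varies over the kept candidates, the left endpoints of these intervals differ by at most $(a'-a)/M$. The intervals therefore have a common point. Replace each kept candidate by a mixture giving this common answer. The earlier answers do not change, since $P,U,U'$ share them.

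Each step keeps at least a fraction $1/M$ of the candidates and moves each $\Psi(P)$ by at most $2R/M\le\varepsilon/n$. After $n$ steps, two candidates remain with identical answers and with images more than $2\varepsilon$ apart. No output is within $\varepsilon$ of both, a contradiction. ∎

**Proof of Lemma 4.2:** Let $\pi:K\to\mathcal N$ be a nearest-point map. Then $\|\pi(y)-y\|\le\delta$ on $K$, and $\pi(a)=a$ on $A$. Let $U$ consist of $0$ and the normalizations of the nonzero vectors in

$$\mathcal D=\mathcal N\cup\{\tfrac12(u+u')-v:\ u,u',v\in\mathcal N\}.$$

Then $|U|\le3|\mathcal N|^3$, and every random vector $Y$ with values in $\mathcal D$ satisfies $\mathbf EY\in\mathbf E\|Y\|\cdot\operatorname{conv}U$.

Fix $x\in K\cap\delta\mathbb B$ and draw i.i.d. points $a_1,a_2,\dots\in A$ with mean $x$. Let $X_j$ be the average of the first $2^j$ points, and $X_j'$ the average of the next $2^j$. Define

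$$\Delta_j=\tfrac12\big(\pi(X_j)+\pi(X_j')\big)-\pi(X_{j+1})\in\mathcal D.$$

Since $X_{j+1}=\frac12(X_j+X_j')$, we have $\|\Delta_j\|\le2\delta$. Moreover $\mathbf E\Delta_j=\mathbf E\pi(X_j)-\mathbf E\pi(X_{j+1})$ and $\pi(X_0)=a_1$. Therefore

$$x=\sum_{j=0}^{L-1}\mathbf E\Delta_j+\mathbf E\pi(X_L).$$

Finally $\mathbf E\|X_L-x\|\le R2^{-L/2}\le\delta$, so $\mathbf E\|\pi(X_L)\|\le3\delta$. Thus $x\in(2L+3)\delta\operatorname{conv}U$. The set $U$ does not depend on $x$, and fact v) concludes. ∎

### B.2 Proof of the main result

**Proof of Theorem 4.1:** Projecting the decoder's output onto $V^\perp$ recovers $\Psi(P)$ within $\varepsilon$. Hence any subset of $\{\Psi(P)\}$ with pairwise distances above $4\varepsilon$ has at most $N$ points. Here $N=2^b$ in case (a), and $N=(8n(n+2))^n$ in case (b) by Lemmas 3.1 and 4.1.

In particular $A$ is finite. Extend it to a maximal subset $\mathcal N$ of $\operatorname{conv}A$ with pairwise distances above $4\varepsilon$. Then $|\mathcal N|\le N$ and $\operatorname{conv}A\subset\mathcal N+4\varepsilon\mathbb B$.

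Apply Lemma 4.2 to $A-A\subset\mathcal N-\mathcal N$, with $\delta=8\varepsilon$ and $R=8(s+2)\varepsilon$. For $K=\operatorname{conv}(A-A)$ this gives

$$w(K\cap\delta\mathbb B)\le C\delta\log(s+2)\sqrt{\log N}\le C\delta\sqrt\Lambda.$$

By fact i) and the choice of $m$, with probability at least $1-\gamma$ we have $|m^{-1/2}\|Gx\|-\|x\||\le\eta\delta$ on $K\cap\delta\mathbb B$. Since $K$ is convex and contains $0$, rescaling gives

$$\big|m^{-1/2}\|Gx\|-\|x\|\big|\le\eta\max(\|x\|,\delta)\qquad\text{for all }x\in K.\tag{3}$$

Given $P,Q$, put $x=q(P)-q(Q)\in K$, $y=\Pi_V(\Phi(P)-\Phi(Q))$ and $z=\Psi(P)-\Psi(Q)$. Then $\|x-z\|\le8\varepsilon$, and

$$\|\phi(P)-\phi(Q)\|^2=\|y\|^2+\|Gx\|^2/m,\qquad\operatorname{MMD}(P,Q)^2=\|y\|^2+\|z\|^2.$$

The left side of (2) is thus at most $|m^{-1/2}\|Gx\|-\|z\||$. By (3) this is at most $\eta(\|z\|+8\varepsilon)+8\varepsilon$, which proves (2). ∎

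## C PROOFS OF SECTION 5

Throughout, $\Phi$ is a feature map of $\kappa_J$, $\varepsilon=\varepsilon_J$, and $J$ is large. For a finite signed measure $\mu$, Fubini's theorem gives

$$\|\Phi(\mu)\|^2=\sum_{j=1}^J\frac{E_j(\mu)}{\ell_j},\qquad E_j(\mu)=\frac1{h_j}\int_{\mathbb R}\mu([t,t+h_j))^2\,dt.\tag{4}$$

Note that $\sum_{j=1}^J1/\ell_j\le1/\ell_0$.

### C.1 The data-dependent methods

All intervals are of the form $[a,a')$, and empty ones are discarded. Put $\lambda(I)=\max(\ell_0,\log_2(1/|I|))$. Call $I$ *heavy* if $P(I)>\lambda(I)/\beta$, and *light* otherwise. The interval $[0,1)$ is heavy. Every heavy interval has mass above $\beta^{-1/2}$ and length above $2^{-\beta}$. For any disjoint family of heavy intervals,

$$\sum_I\lambda(I)\le\beta.\tag{5}$$

**Lemma C.1:** *If $P$ and $Q$ give the same mass to each interval of a finite partition of $[0,1)$ into light intervals, then $\operatorname{MMD}(P,Q)^2\le24/\beta$.*

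**Proof of Lemma C.1:** Let $\mu=P-Q$, with restriction $\mu_I$ to $I$. A window $[t,t+h_j)$ meets at most two intervals without containing them, so $E_j(\mu)\le2\sum_IE_j(\mu_I)$.

The function $t\mapsto|\mu_I([t,t+h_j))|$ is at most $P(I)$. It vanishes outside a set of measure $2|I|$, and its integral is at most $2h_jP(I)$. Hence $E_j(\mu_I)\le2P(I)^2\min(1,|I|/h_j)$.

Write $\lambda=\lambda(I)$ and consider $\sum_j\ell_j^{-1}\min(1,|I|/h_j)$. The terms with $\ell_j\ge\lambda/2$ sum to at most $4/\lambda$. If $\ell_j<\lambda/2$, then $|I|=2^{-\lambda}$ and $|I|/h_j\le2^{-\lambda/2}\le2/\lambda$. The whole sum is therefore at most $6/\lambda$. By (4),

$$\operatorname{MMD}(P,Q)^2\le24\sum_I\frac{P(I)^2}{\lambda(I)}\le\frac{24}\beta.\qquad∎$$

**Proof of Theorem 5.1, part 1:**

*The summary.* Starting from $[0,1)$, bisect heavy intervals until all are light. Call a heavy interval *terminal* if it has no heavy child. Terminal intervals are disjoint, and a terminal interval $I$ has at most $2\lambda(I)$ ancestors, itself included. By (5) there are at most $2\beta$ bisections. The tree can be encoded with $4\beta+1$ bits, and the partition has at most $2\beta+1$ intervals.

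Let $Q$ put mass $P(I)$ at the left endpoint of each interval $I$. Let $Q'$ be obtained by rounding its cumulative masses down to multiples of $1/\beta$. Given the partition, there are at most $\binom{3\beta}{\beta}\le2^{3\beta}$ possibilities for $Q'$. So $8\beta$ bits suffice in total.

The measure $\nu=Q-Q'$ has total variation at most $3$, and $|\nu(W)|\le1/\beta$ for every interval $W$. Thus $E_j(\nu)\le3/\beta$ and $\operatorname{MMD}(Q,Q')^2\le1/\beta$. With Lemma C.1, the error is at most $(\sqrt{24}+1)/\sqrt\beta\le\varepsilon$.

*The adaptive sketch.* For a heavy interval $I$ of known mass, query $\int_Ix\,dP$ to obtain the conditional mean $\bar x$. Split $I$ into the middle part

$$I_0=I\cap\big[\bar x-2^{-J}|I|,\ \bar x+2^{-J}|I|\big)$$

and the left and right parts $I_-,I_+$. Two more queries give the three masses. Repeat until all intervals are light, and output $\Phi(Q)$ with $Q$ as above. Lemma C.1 bounds the error.

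If $I_+$ is heavy, then

$$|I|\,P(I\setminus I_+)\ge\int_{I\setminus I_+}(\bar x-x)\,dP=\int_{I_+}(x-\bar x)\,dP\ge2^{-J}|I|\,\beta^{-1/2}.$$

So $P(I\setminus I_+)\ge\beta^{-3/4}$, and the same holds for $I_-$. Passing to a heavy child thus either removes mass $\beta^{-3/4}$ or multiplies the length by at most $2^{1-J}$. In particular the procedure stops. The heavy intervals are of four kinds.

- Terminal ones number at most $\beta^{1/2}$, by (5).
- Those with at least two heavy children are fewer than the terminal ones.
- Those whose only heavy child is $I_-$ or $I_+$ number at most $\beta^{3/4}$. Their light children are distinct intervals of the final partition, with mass at least $\beta^{-3/4}$ per parent.
- Those whose only heavy child is $I_0$ number at most $\beta/(J-1)$. The path to a terminal interval $I$ contains at most $\lambda(I)/(J-1)$ of them, and (5) applies.

For large $J$ the total is at most $2\beta/J$, and each costs three queries. ∎

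### C.2 Lower bounds for fixed sketches

Let $N_j=2^{\ell_j/4}$ and let $\mathcal Z\subset[0,1)$ be the finite set of points

$$x(\omega)=\sum_{j=0}^J2h_j\omega_j,\qquad\omega_j\in\{0,\dots,N_j-1\}.$$

A *cell of depth $j$* is the set of points with prescribed $\omega_0,\dots,\omega_j$. Since $2h_iN_i=2h_{i-1}^{3/2}$, its diameter is at most $4h_j^{3/2}\le h_j/2$. Consequently, distinct cells of depth $j$ are at distance at least $h_j$.

For each such cell, the windows $[t,t+h_j)$ that contain it meet no other, and the corresponding $t$ have measure at least $h_j/2$. So for $\mu$ supported on $\mathcal Z$ and $1\le j\le J$, equation (4) gives

$$\|\Phi(\mu)\|^2\ge\frac1{2\ell_j}\sum_{v\text{ of depth }j}\mu(v)^2.\tag{6}$$

In particular, $\|\Phi(x)-\Phi(x')\|\ge\ell_j^{-1/2}$ for points in different cells of depth $j$.

**Lemma C.2:** *Let $\psi$ map $\mathcal Z$ into a Euclidean space. Suppose $\|\psi(x)-\psi(x')\|\ge a\ell_j^{-1/2}$ whenever $x,x'$ lie in different cells of depth $j\in\{1,\dots,J\}$. Then the set*

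$$T_\psi=\{\psi(P)-\psi(Q):\ P,Q\text{ distributions on }\mathcal Z,\ \operatorname{MMD}(P,Q)\le\varepsilon\}$$

*satisfies $w(T_\psi)\ge caJ$.*

**Proof of Lemma C.2:** Fix a cell $v$ of depth $0$. With independent standard Gaussians $\xi$, define on $v$ the process

$$Y_\omega=\sum_{j=1}^J\frac a{2\sqrt{\ell_j}}\,\xi_{\omega_1,\dots,\omega_j}.$$

If $\omega,\omega'$ first differ at index $j$, then $\mathbf E(Y_\omega-Y_{\omega'})^2\le a^2/\ell_j$. Choosing $\omega_1,\omega_2,\dots$ greedily and using fact v),

$$\mathbf E\max Y\ge c\sum_{j=1}^Ja\sqrt{\log N_j/\ell_j}\ge caJ.$$

By fact iv), $\mathbf E\max_{x\in v}\langle g,\psi(x)\rangle\ge caJ$.

Let $P_g$ be uniform on the maximizers, one in each of the $N_0$ cells of depth $0$. Let $Q$ be uniform on one fixed point from each of these cells. Then $\mathbf E\langle g,\psi(P_g)-\psi(Q)\rangle\ge caJ$.

The kernel vanishes between different cells of depth $0$. So $\Phi(P_g)-\Phi(Q)$ is an average of $N_0$ orthogonal vectors of norm at most one. Its norm is at most $N_0^{-1/2}\le\varepsilon$, and hence $\psi(P_g)-\psi(Q)\in T_\psi$. ∎

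**Proof of Theorem 5.1, part 2:** Let $\phi$ be a $(D,\varepsilon)$-embedding into $\mathbb R^m$. We have $\varepsilon\sqrt{\ell_j}\le6\beta^{-1/8}\le1/(2D)$ for large $J$. By (6) and the first inequality of (1), $\phi$ satisfies the hypothesis of Lemma C.2 with $a=1/(2D)$. By the second inequality of (1), $T_\phi\subset2D\varepsilon\mathbb B$. Therefore

$$cJ/D\le w(T_\phi)\le2D\varepsilon\sqrt m,$$

which gives $m\ge c\beta J^2/D^4$. ∎

**Proof of Theorem 5.1, part 3:** We iterate, over the depths, a volume packing argument of the kind used by Do Ba et al. (2010).

Let $\phi$ be $D\varepsilon$-decodable. For a cell $v$ put $K_v=\operatorname{conv}\phi(v)$. Fix a cell $o$ of depth $0$, and measure volumes in the affine hull of $K_o$, of dimension $m'\le m$. For cells $v\subset o$ set $\widetilde K_v=\frac45K_v+\frac15K_o$. Then $\widetilde K_o=K_o$, and

$$\operatorname{vol}\widetilde K_v\ge5^{-m'}\operatorname{vol}K_o.\tag{7}$$

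Take $v\subset o$ of depth $j-1$, and let $t=\lfloor1/(100D^2\varepsilon^2\ell_j)\rfloor$. For large $J$ we have $1\le t\le\beta$ and $t\ell_j\ge c\beta/D^2$.

From the $N_j$ children of $v$, form $t$ disjoint groups of size $r=\lfloor N_j/t\rfloor\ge4\cdot2^{\ell_j/8}$. Consider the $r^t$ sets $S$ containing one child from each group. For each $S$, at most $2^tr^{t/2}$ sets $S'$ satisfy $|S\setminus S'|<t/2$. Greedy selection gives a family of at least $(r/4)^{t/2}\ge2^{t\ell_j/16}$ sets with $|S\setminus S'|\ge t/2$ pairwise.

For $S$ in this family let $W_S=\frac1t\sum_{u\in S}\widetilde K_u\subset\widetilde K_v$. By the Brunn–Minkowski inequality, $\operatorname{vol}W_S\ge\min_{u\in S}\operatorname{vol}\widetilde K_u$.

We claim the sets $W_S$ are disjoint. A common point of $W_S$ and $W_{S'}$ gives distributions $P,Q$ with $\phi(P)=\phi(Q)$. On the union of the cells in $S\setminus S'$, the mass of $P$ is at least $2/5$ and that of $Q$ is at most $1/5$. There are at most $t$ such cells, so (6) and the Cauchy–Schwarz inequality give

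$$\operatorname{MMD}(P,Q)^2\ge\frac1{50\,t\ell_j}\ge2D^2\varepsilon^2.$$

This contradicts decodability and proves the claim. It also rules out $m'=0$.

Hence some child $u$ has $\operatorname{vol}\widetilde K_u\le2^{-c\beta/D^2}\operatorname{vol}\widetilde K_v$. Descending $J$ times from $o$ and using (7), we get $5^{m'}\ge2^{c\beta J/D^2}$. ∎

### C.3 The Milman–Szarek problem

**Proof of Corollary 5.2:**

*Lower bound.* Let $K\subset\mathbb R^d$ be admissible for $k$. Apply Lemma 3.1 to its vertex set, with $\Phi$ the identity, $s=k$ and $\varepsilon=1$. This gives an orthogonal projection of $K$, onto a space of dimension at least $d-k-1$, that is contained in $4(k+2)\mathbb B$. The projection still contains the ball of radius $1/2$ of that space.

Apply Lemma 4.2 with $\delta=1$, taking for $\mathcal N$ the projected vertices and the projected centers of the cover. We obtain $\sqrt{(d-k-1)_+}\le C\sqrt{k+1}\,\log(k+2)$. Hence $k\ge cd/\log^2d$ for large $d$.

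*Upper bound.* Let $K=\operatorname{conv}(\Phi(\mathcal Z)-\Phi(\mathcal Z))$. This symmetric polytope has at most $2^{2\beta}$ vertices. By Theorem 5.1 it is covered by $2^{16\beta}$ balls of radius $2\varepsilon$, which we may take to meet $K$ and to have centers in its span. Put $T=K\cap2\varepsilon\mathbb B$. Lemma C.2 with $\psi=\Phi$ gives $w(T)\ge cJ$.

For a center $y$, let $T_y=(K-y)\cap2\varepsilon\mathbb B$. By symmetry and convexity, $\frac12(T_y-T_y)\subset T$, so $w(T_y)\le w(T)$.

Let $G$ be a standard Gaussian matrix with $d$ rows. Use fact ii) for $T$, facts ii) and iii) for each $T_y$, and a union bound over the centers. With positive probability,

$$GK\supset\big(w(T)-C\varepsilon\sqrt d\big)\mathbb B,\qquad GT_y\subset\big(w(T)+C\varepsilon(\sqrt d+\sqrt\beta)\big)\mathbb B\quad\text{for all }y.$$

Suppose $d\le c_1\beta J^2$ for a small absolute constant $c_1$, and that $J$ is large. Then both error terms are at most $w(T)/3$. So $GK$ contains the ball of radius $\frac23w(T)$ and is covered by $2^{16\beta}$ balls of radius $\frac43w(T)$. After rescaling, $k(d)\le16\beta$. Taking the least $J$ with $c_1\beta J^2\ge d$ gives $k(d)\le Cd/\log^2d$. ∎
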